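# The Price of Ranking by Posterior Probability: Matching Bounds When the Training Sample Is No Larger Than the Transaction Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the prioritization model of Helman and Gore, a Class 1 detector is trained on $n$ normal transactions and then fixes a ranking of a space of $s$ transactions. They showed by example that ranking by posterior probability can be suboptimal. We determine the order of the worst-case loss, measured additively in normalized Bayes risk, for large $s$ and $n\le s$. For every prior and every $n\ge1$, posterior ranking is within $5s^{1/4}/\sqrt n$ of optimal. Conversely, let $s\ge1000$ and $1\le n\le s$. Every rule that sees the prior only through the two posterior predictive distributions loses at least $c\min\{1,s^{1/4}/\sqrt n\}$ on some prior, where $c>0$ is an absolute constant. This holds even for anomaly detection priors whose hypotheses all share one optimal ranking.

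## 1. Introduction

We consider the following question. A detector is shown a sample of mundane transactions. It must then give each later transaction a priority, so that interesting transactions tend to be ranked above mundane ones. Neither generating process is known, but a prior distribution on the pair is available. The natural priority for a transaction is the posterior probability that it is interesting. How much can be lost by using it?

Nothing is lost when the two processes are known [9]. Helman and Gore [8] found that uncertainty changes this. For their **Class 1 detectors**, whose ranking is fixed at the end of training, they established three facts.

1. The best orderings of the individual pairs of transactions can form a cycle.
2. On a particular training sample, posterior ranking can incur 1.5 times the optimal risk, although the posterior is optimal for classification.
3. Finding an optimal ranking is NP-hard, even with an oracle for the posterior.

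They concluded that methods which rank by approximating the posterior are inherently limited. We ask how far this conclusion can be pushed, as a function of the training size $n$ and the number $s$ of possible transactions. The range $n\le s$ is the one in which many transactions go unseen in training, as is usual in their applications. Risk is averaged over training samples and normalized to lie in $[0,1]$.

**(A)** For every prior and every $n\ge1$, the risk of posterior ranking exceeds the optimum by at most $5s^{1/4}/\sqrt n$.

**(B)** For $s\ge1000$ and $1\le n\le s$, this is best possible up to a constant factor, and no processing of the posterior probabilities improves it. Give a rule the training sample and the exact posterior predictive distributions of both processes, but nothing else about the prior. Then on some prior its excess risk is at least $c\min\{1,s^{1/4}/\sqrt n\}$. The prior can be taken consistent with anomaly detection, with one ranking optimal under all of its hypotheses.

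The limitation found in [8] can therefore cost a constant amount of risk until the sample has size of order $\sqrt s$. Beyond that point it fades for all priors, long before the normal process can in general be learned.

We know of no published bounds on this gap at a fixed training size, but several lines of work are close. Ranking regret is known to be controlled by the regret of the exponential and other proper losses [10,2]. Those results take the two ranked instances to be independent, and here they are dependent through the unknown processes. Correlation rounding [11,13] shows that conditioning on observations removes dependence, on average over the number of observations. To treat a fixed $n$ we use *sample amplification*, introduced by Axelrod, Garg, Sharan and Valiant [4] and developed in [3]. This is where the scale $\sqrt s$ comes from.

Closest to (B) are lower bounds in which the prior is built from a code. Elder [5] used such priors in Bayesian adaptive data analysis. Feldman, Kale, Majid and Talwar [6] apply sample amplification to the estimation of data-dependent probabilities, and use a code to prove a mean squared error lower bound of order $\sqrt s/n$ for that problem. Our rate is the square root of theirs, but a mean square bound does not by itself give it. Such a bound can be carried by a rare event, whereas ranking loss is linear in the error. Our construction intersects about $n/\sqrt s$ random codes and weights the prior so that the codes decouple. With constant probability, one further transaction then moves a posterior mean by the full amount.

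Section 2 sets up the model. Sections 3 and 4 present (A) and (B). The longer proofs are in the Appendix.

## 2. Mathematical Formulation

### 2.1 Assumptions and Notation

We use the model of [8]. The transaction space $S$ has $s$ members. A **hypothesis** $\theta=\langle\theta_N,\theta_M\rangle$ is a pair of distributions on $S$, describing the normal and the phenomena processes. It is drawn from a prior $g$, which may be any probability measure.

The training sample $D\in S^n$ consists of $n\ge1$ independent draws from $\theta_N$. Each transaction to be ranked comes from $\theta_N$ with probability $\lambda\in(0,1)$, and otherwise from $\theta_M$.

For a sequence $D$ of any length, let $\theta_N(D)$ be the product of the probabilities of its entries, and let $Dy$ be $D$ with $y$ appended. Put

$$u_D(x)=\int\theta_N(x)\,\theta_N(D)\,dg,\qquad m_D(x)=\int\theta_M(x)\,\theta_N(D)\,dg,$$

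$$W_D(x,y)=\int\theta_M(x)\,\theta_N(y)\,\theta_N(D)\,dg .$$

Both $u_D$ and $m_D$ have total mass $\Pr\{D\}$. The definitions give

$$W_D(x,y)=m_{Dy}(x),\qquad u_{Dy}(x)=u_{Dx}(y), \tag{2.1.1}$$

$$\sum_y m_{Dy}(x)=m_D(x),\qquad \sum_y u_{Dy}(x)=u_D(x),\qquad \sum_x W_D(x,y)=u_D(y). \tag{2.1.2}$$

### 2.2 Bayes Risk

A Class 1 detector $pd$ assigns a real priority $pd(D,x)$ to every $x\in S$. Let $e_D(x,y)$ be $1$, $1/2$ or $0$ according as the priority of $x$ is less than, equal to, or greater than that of $y$. For a randomized detector, take the expectation of this value. In all cases $e_D(x,y)+e_D(y,x)=1$.

The loss in [8] for placing $x$ below $y$ is $\Pr\{M|x;\theta\}\Pr\{N|y;\theta\}$. Theorem 3.1 of [8] shows that, in the Bayes risk of a Class 1 detector, this loss has weight $\theta_\lambda(x)\theta_\lambda(y)$, where $\theta_\lambda=\lambda\theta_N+(1-\lambda)\theta_M$. The Bayes risk is therefore $\lambda(1-\lambda)R(pd)$, where

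$$R(pd)=\sum_{D\in S^n}\ \sum_{x\ne y}W_D(x,y)\,e_D(x,y).$$

Sums over $x\ne y$ run over ordered pairs. We work with the **normalized risk** $R$, which lies in $[0,1]$.

Let $R^*$ be the least value of $R$ over Class 1 detectors that know $g$. Let

$$R^{\rm pair}=\sum_D\sum_{\{x,y\}}\min\{W_D(x,y),W_D(y,x)\}$$

be the risk obtained by ordering each pair of distinct transactions optimally, whether or not the orderings are consistent. Then $R^{\rm pair}\le R^*$. Writing $v_+=\max\{v,0\}$, we have

$$R(pd)-R^{\rm pair}=\sum_D\sum_{x\ne y}\big(W_D(x,y)-W_D(y,x)\big)_+\,e_D(x,y). \tag{2.2.1}$$

### 2.3 Posterior and Predictive Detectors

The posterior detector of [8, Section 3.3] is

$$pd_{Post}(D,x)=\Pr\{M|x;D\}=\frac{(1-\lambda)m_D(x)}{(1-\lambda)m_D(x)+\lambda u_D(x)}.$$

It ranks by the ratio $r_D(x)=m_D(x)/u_D(x)\in[0,\infty]$. When $m_D(x)=u_D(x)=0$, we set both the ratio and the priority to $0$. This choice does not affect risk.

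**Definition 2.1:** For $\Pr\{D\}>0$, the **predictive distributions** are $u_D/\Pr\{D\}$ and $m_D/\Pr\{D\}$. A **predictive detector** is a measurable, possibly randomized rule that computes its priorities from $D$ and these two distributions. It may depend on $S$, $n$ and $\lambda$, but has no other access to $g$.

A predictive detector can compute $\Pr\{M|x;D\}$ for every $x$, and so can classify optimally for any error penalties. No limit is placed on its running time. The posterior detector is one example.

The next example, an instance of Simpson's paradox [14], shows the mechanism behind our lower bound.

**Example 2.1:** Let two hypotheses have equal prior probability.

| | $\theta^1_N$ | $\theta^1_M$ | $\theta^2_N$ | $\theta^2_M$ |
|---|---|---|---|---|
| $x_1$ | 0.9 | 0.36 | 0.1 | 0.020 |
| $x_2$ | 0.1 | 0.05 | 0.9 | 0.225 |
| $x_3$ | 0 | 0.59 | 0 | 0.755 |

The ratios $\theta_M/\theta_N$ at $(x_1,x_2)$ are $(0.4,0.5)$ under $\theta^1$ and $(0.2,0.25)$ under $\theta^2$. Both hypotheses thus place $x_2$ above $x_1$. Yet for $D=\langle x_1,x_2\rangle$ we have $r_D(x_1)=0.38$ and $r_D(x_2)=0.275$. The posterior favors $x_1$ because seeing $x_1$ is itself evidence for the hypothesis with the larger ratios. □

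## 3. A Guarantee for Posterior Ranking

We first bound the loss of posterior ranking by the value of one additional training transaction. We then show that this value is small.

**Definition 3.1:** The **affinity** after $n$ training transactions is

$$B_n=\sum_{D\in S^n}\sum_{x\in S}\sqrt{m_D(x)u_D(x)}.$$

We call $x$ **regular** for $D$ if $m_D(x)u_D(x)>0$.

The Cauchy–Schwarz inequality gives $B_n\le1$.

**Lemma 3.1:** For every prior, $B_{n+1}\le B_n$ and $R(pd_{Post})-R^{\rm pair}\le4\sqrt{B_n-B_{n+1}}$.

**Proof:** Given in the Appendix.

**Lemma 3.2:** For every prior, $B_n-B_{n+1}\le\delta$, where $\delta=\sqrt{2(s-1)/(n(n+1))}$.

**Proof:** Given in the Appendix.

**Theorem 3.1:** For every prior and every $n\ge1$,

$$R(pd_{Post})-R^*\ \le\ R(pd_{Post})-R^{\rm pair}\ \le\ \frac{5s^{1/4}}{\sqrt n}.$$

**Proof:** The two lemmas give the bound $4\sqrt\delta\le4(2s)^{1/4}/\sqrt n$, and $4\cdot2^{1/4}<5$. □

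**Discussion:**

1. The theorem also bounds $R^*-R^{\rm pair}$, which is the entire cost of cycles among the optimal pairwise orderings.
2. Given an oracle for the posterior, one sort achieves this guarantee. There is no conflict with the hardness theorem of [8], which concerns exact optimization on a specified sample. Our guarantee is additive and is averaged over samples.

## 4. A Matching Lower Bound

Throughout this section $s\ge1000$ and $1\le n\le s$. Put $d=s-1$ and identify $S$ with $[d]\cup\{*\}$, where $[d]=\{1,\dots,d\}$. We say that a set contains a sequence if it contains every entry of the sequence.

### 4.1 A Random Family of Priors

For a sequence $D$, let $t(D)$ be its number of distinct entries. Define an auxiliary distribution on $[d]^n$ by

$$Q(D)=2^{-t(D)}/G,\qquad G=\sum_{D\in[d]^n}2^{-t(D)},$$

and let $\bar t$ be the mean of $t$ under $Q$. The parameters of the construction are

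$$J=\lceil 2n/\sqrt d\,\rceil,\qquad \tau=1/\sqrt J,\qquad p=2^{-1/J},\qquad K=p^{-\bar t}.$$

**Definition 4.1:** A **word** is a subset of $[d]$ together with a sign $\pm1$. A **random word** contains each member of $[d]$ independently with probability $p$, and has an independent uniform sign. A **random code** is a list of independent random words whose length is Poisson with mean $K$.

Draw $J$ random codes and $d$ numbers $b_1,\dots,b_d$ uniform on $[0,1]$, all independently. Put

$$\beta_x=e^{2\tau(b_x-1)}\in[e^{-2},1].$$

A **selection** $a$ picks one entry from each code. Let $T_a$ be the intersection of the $J$ selected sets, let $\sigma_a$ be the sum of their signs, and put

$$w_a=\frac{3+\sin(\tau\sigma_a)}{8}\in[1/4,\,1/2].$$

Each selection with $T_a\ne\emptyset$ defines a hypothesis $\theta^a$. For $x\in T_a$,

$$\theta^a_N(x)=\frac1{|T_a|},\qquad \theta^a_M(x)=\frac{w_a\beta_x}{|T_a|}.$$

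Both distributions vanish on the rest of $[d]$. The transaction $*$ has normal probability $0$ and receives the remaining phenomena probability, which is at least $1/2$.

Finally, let $Z=\sum_a|T_a|^{n+1}$. When $Z>0$, the prior $g$ chooses $\theta^a$ with probability

$$|T_a|^{n+1}/Z. \tag{4.1.1}$$

### 4.2 Properties of the Priors

Following [8], put $\theta_r(x)=\theta_M(x)/\theta_N(x)$, with $0/0=1$ and $v/0=\infty$ for $v>0$. A prior is **consistent with anomaly detection** if, with probability one, $\theta_r(x)<\theta_r(y)$ implies $\theta_N(x)\ge\theta_N(y)$.

**Observation 4.1:** The prior (4.1.1) is consistent with anomaly detection. Ranking $[d]$ by increasing $b_x$, with $*$ highest, orders every pair optimally under every hypothesis. In particular, $R^*=R^{\rm pair}$.

**Proof:** If $\theta^a_N(x)<\theta^a_N(y)$, then $x\notin T_a$ and $y\in T_a$. Hence $\theta^a_r(x)\ge1>\theta^a_r(y)$, which proves the first claim. For the second, $\theta^a_M(x)\theta^a_N(y)\le\theta^a_M(y)\theta^a_N(x)$ whenever $b_x\le b_y$ or $y=*$. □

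For $D\in[d]^n$ and $x\in[d]$, let $V_D(x)$ be the set of selections $a$ such that $T_a$ contains $D$ and $x$. Put

$$U_D(x)=|V_D(x)|,\qquad H_D(x)=\beta_x\sum_{a\in V_D(x)}w_a .$$

**Observation 4.2:** For $x\in[d]$, we have $u_D(x)=U_D(x)/Z$ and $m_D(x)=H_D(x)/Z$. Consequently, the input of a predictive detector is determined by $D$ and the vectors $U_D$ and $H_D$.

**Proof:** If $a\in V_D(x)$, then $\theta_N^a(D)\theta^a_N(x)=|T_a|^{-(n+1)}$, which cancels the numerator in (4.1.1). Otherwise this product is zero. This gives both formulas. On $[d]$, the predictive distributions are $U_D$ and $H_D$ divided by $\sum_xU_D(x)$. Their values at $*$ are fixed by normalization. □

The next observation expresses excess risk in terms of the hidden numbers $b_x$. For distinct $x,y\in[d]$, put

$$\ell_D(x,y)=(b_x-b_y)_+\,e_D(x,y)+(b_y-b_x)_+\,e_D(y,x),$$

with $\ell_D=0$ if no $T_a$ contains $D$. Define

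$$\Lambda=\sum_{D\in[d]^n}\ \sum_{x\ne y\text{ in }[d]}|V_D(x)\cap V_D(y)|\ \ell_D(x,y).$$

Note that $\Lambda=0$ when $Z=0$.

**Observation 4.3:** If $Z>0$, then $R(pd)-R^*\ge\tau\Lambda/(32dZ)$.

**Proof:** For distinct $x,y\in[d]$,

$$W_D(x,y)-W_D(y,x)=\frac{\beta_x-\beta_y}{Z}\sum_{a\in V_D(x)\cap V_D(y)}\frac{w_a}{|T_a|}.$$

Here $w_a/|T_a|\ge1/(4d)$. Also $(\beta_x-\beta_y)_+\ge2\tau e^{-2}(b_x-b_y)_+\ge(\tau/4)(b_x-b_y)_+$. Substitute these bounds in (2.2.1) and discard the terms involving $*$. Each remaining term is counted twice in $\Lambda$. □

### 4.3 The Limits of Predictive Detectors

**Theorem 4.1:** There is an absolute constant $c>0$ with the following property. Let $s\ge1000$ and $1\le n\le s$. For every predictive detector $pd$ there is a finitely supported prior such that

$$R(pd)-R^*\ \ge\ c\,\min\Big\{1,\frac{s^{1/4}}{\sqrt n}\Big\}.$$

The prior is consistent with anomaly detection, and a single ranking is optimal under all of its hypotheses.

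**Proof:** Given in the Appendix. It yields $c=10^{-11}$, a value we have not tried to improve.

**Corollary 4.1:** Let $s\ge1000$ and $cs^{-1/4}\le\varepsilon<c$.

(a) If $n\ge25\sqrt s/\varepsilon^2$, then posterior ranking has excess risk at most $\varepsilon$ for every prior.

(b) If $1\le n<c^2\sqrt s/\varepsilon^2$, then every predictive detector has excess risk greater than $\varepsilon$ for some prior.

**Proof:** Part (a) is Theorem 3.1. In (b), the assumptions give $n<s$ and $c\min\{1,s^{1/4}/\sqrt n\}>\varepsilon$, so Theorem 4.1 applies. □

**Discussion:**

1. The parameters can be understood informally as follows. The number of distinct training transactions fluctuates by about $n/\sqrt s$. Each new transaction eliminates a fraction of about $1/J$ of the words in a code. Our choice of $J$ lets each code keep a constant expected number of rivals to its true word throughout that range of fluctuation. Since there are $J$ codes, the transaction being ranked eliminates some rival with constant probability. This changes the posterior mean of $w_a$ by about $1/\sqrt J$, and the detector cannot distinguish the change from a change in $\beta_x$.
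2. The exponent in (4.1.1) is what decouples the codes. Under a uniform prior, the sample would favor selections with small intersections. Under (4.1.1), the selections compatible with $n+1$ normal transactions are equally likely. The idea of intersecting many random constraints, so that a typical point is nearly critical, was suggested by Nazarov's construction of convex sets with large Gaussian perimeter [12].
3. The obstacle is missing information. These priors have no cycles, and a detector that knows $g$ ranks optimally by sorting the $b_x$. The theorem does not cover detectors that can also evaluate posteriors on other training samples.

## 5. Conclusions

For $s\ge1000$ and $1\le n\le s$, the worst-case excess normalized risk of posterior ranking is of order $\min\{1,s^{1/4}/\sqrt n\}$. No rule that sees the prior only through the predictive distributions has a smaller order. The separation between ranking and classification in [8] thus extends at constant size to training samples of order $\sqrt s$, and no further.

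The upper bound remains valid for $n>s$. Our construction needs many transactions to be absent from the training sample, and we have not determined the correct order in that range.

## Appendix

**Lemma 3.1:** For every prior, $B_{n+1}\le B_n$ and $R(pd_{Post})-R^{\rm pair}\le4\sqrt{B_n-B_{n+1}}$.

**Proof:** For $x$ regular for $D$ and any $y\in S$, put

$$h_D(x,y)=r_D(x)^{-1/4}\sqrt{m_{Dy}(x)}-r_D(x)^{1/4}\sqrt{u_{Dy}(x)}.$$

Expanding the square and using (2.1.2),

$$\sum_yh_D(x,y)^2=2\sqrt{m_D(x)u_D(x)}-2\sum_y\sqrt{m_{Dy}(x)u_{Dy}(x)}.$$

If $x$ is not regular for $D$, both terms on the right vanish. Therefore

$$\sum_D\ \sum_{x\text{ regular}}\ \sum_y h_D(x,y)^2=2(B_n-B_{n+1}), \tag{A.1}$$

which proves the first claim.

Let $I$ be the set of triples $(D,x,y)$ with $W_D(x,y)>W_D(y,x)$ and $r_D(x)\le r_D(y)$. Only these triples contribute to (2.2.1) for $pd_{Post}$. For such a triple $W_D(x,y)>0$, so $m_D(x)>0$ and $u_D(y)>0$. It follows that $0<r_D(x)\le r_D(y)<\infty$, and that both transactions are regular.

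Put $q=u_{Dy}(x)=u_{Dx}(y)$. By (2.1.1),

$$\sqrt{W_D(x,y)}=\sqrt{r_D(x)q}+r_D(x)^{1/4}h_D(x,y),$$

and the same identity holds with $x$ and $y$ interchanged. Subtracting and using $r_D(x)\le r_D(y)$,

$$\sqrt{W_D(x,y)}-\sqrt{W_D(y,x)}\le r_D(y)^{1/4}\big(|h_D(x,y)|+|h_D(y,x)|\big).$$

Multiply by $\sqrt{W_D(x,y)}+\sqrt{W_D(y,x)}$, which is at most $2\sqrt{W_D(x,y)}$, and sum over $I$. By the Cauchy–Schwarz inequality,

$$R(pd_{Post})-R^{\rm pair}\le2\Big(\sum_I W_D(x,y)\sqrt{r_D(y)}\Big)^{1/2}\Big(\sum_I\big(|h_D(x,y)|+|h_D(y,x)|\big)^2\Big)^{1/2}.$$

By (2.1.2), the first sum is at most $\sum_D\sum_{y\text{ regular}}u_D(y)\sqrt{r_D(y)}=B_n\le1$. The set $I$ never contains both $(D,x,y)$ and $(D,y,x)$. The second sum is therefore at most twice the left side of (A.1), that is, at most $4(B_n-B_{n+1})$. □

The following lemma is a one-step form of sample amplification [4,3]. We include a direct proof.

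**Lemma A.1:** Fix $\theta_N$. Let $D$ and $F$ be samples from $\theta_N$ of sizes $n$ and $n+1$. Form $D'$ by appending to $D$ a copy of a uniformly chosen entry and then permuting the result uniformly. For every function $\phi:S^{n+1}\to\mathbf R$,

$$E\,\phi(D')\le E\,\phi(F)+\delta\sqrt{E\,\phi(F)^2}.$$

**Proof:** We may restrict attention to the support of $\theta_N$. The positions in $D'$ of the chosen entry and its copy form a uniformly random pair. Hence the law of $D'$ has density

$$L(F)=\binom{n+1}{2}^{-1}\sum_{k<l}L_{kl},\qquad L_{kl}=\frac{\mathbf 1[F_k=F_l]}{\theta_N(F_k)},$$

with respect to the law of $F$.

Each $L_{kl}$ has conditional mean $1$ given $F_k$, and also given $F_l$. Two terms sharing one index are conditionally independent given the shared entry, and terms sharing none are independent. So distinct terms are uncorrelated. Moreover, $E\,L_{kl}^2$ is the size of the support, which is at most $s$. Thus

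$$E(L-1)^2\le(s-1)\Big/\binom{n+1}2=\delta^2.$$

Apply the Cauchy–Schwarz inequality to $E\,\phi(D')-E\,\phi(F)=E[(L-1)\phi(F)]$. □

**Lemma 3.2:** For every prior, $B_n-B_{n+1}\le\delta$.

**Proof:** For $F\in S^{n+1}$, put $\rho_F(x)=r_F(x)^{1/2}$ and $\rho'_F(x)=r_F(x)^{-1/2}$ if $x$ is regular for $F$. Otherwise let both be $0$. Define

$$\phi_\theta(F)=\sum_x\theta_N(x)\rho_F(x)+\sum_x\theta_M(x)\rho'_F(x).$$

The sequences $D$ and $D'$ of Lemma A.1 have the same set of entries. So $\theta_N(D)>0$ exactly when $\theta_N(D')>0$, and the two sequences have the same regular transactions. The inequality of arithmetic and geometric means now gives

$$2\sqrt{m_D(x)u_D(x)}\le u_D(x)\rho_{D'}(x)+m_D(x)\rho'_{D'}(x).$$

Average over the choice of $D'$ given $D$, which does not involve $\theta$, and sum over $D$ and $x$. This gives $2B_n\le E\,\phi_\theta(D')$, where the expectation includes the draw of $\theta$ from $g$.

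For a true sample $F$ of size $n+1$,

$$E\,\phi_\theta(F)=\sum_{F,x}\big(u_F(x)\rho_F(x)+m_F(x)\rho'_F(x)\big)=2B_{n+1}.$$

By Jensen's inequality,

$$E\,\phi_\theta(F)^2\le2\sum_{F,x}\big(u_F(x)\rho_F(x)^2+m_F(x)\rho'_F(x)^2\big)\le2\sum_{F,x}\big(m_F(x)+u_F(x)\big)=4.$$

Apply Lemma A.1 for each $\theta$ and average, using the concavity of the square root. We obtain $2B_n\le2B_{n+1}+2\delta$. □

The next three lemmas are used in the proof of Theorem 4.1, and the assumptions and notation of Section 4 are in force. Call $D\in[d]^n$ **typical** if $|t(D)-\bar t|\le2n/\sqrt d$.

**Lemma A.2:** The typical sequences have $Q$-probability at least $3/4$. Each of them satisfies $d-t(D)\ge d/4+1$.

**Proof:** We use the classical fact that occupancy polynomials have only real roots [7], and recall its proof. Let $\Gamma(z)=\sum_{D\in[d]^n}z^{t(D)}$. For $z\in[0,1]$, this is the expected number of sequences contained in a random subset of $[d]$ with inclusion probability $z$. Hence

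$$\Gamma(z)=\sum_k\binom dk k^nz^k(1-z)^{d-k}=(1-z)^dP\Big(\frac z{1-z}\Big),$$

where $P(v)=\sum_k\binom dkk^nv^k$. The polynomial $P$ is obtained from $(1+v)^d$ by applying $n$ times the operation $f(v)\mapsto vf'(v)$. By Rolle's theorem $P$ has only real roots, and therefore so does $\Gamma$.

The coefficients of $\Gamma$ are nonnegative. So the generating function $\Gamma(z/2)/\Gamma(1/2)$ of $t$ under $Q$ is a product of at most $n$ factors $1-\pi_k+\pi_kz$, with $\pi_k\in[0,1]$. Thus

$$\operatorname{Var}_Q t=\sum_k\pi_k(1-\pi_k)\le n-\bar t.$$

Now $n-t(D)$ is at most the number of pairs of positions at which $D$ has equal entries. Given all the other entries, one entry takes each value in $[d]$ with relative weight $1$ or $1/2$. It therefore equals a specified other entry with probability at most $2/d$. Hence $n-\bar t\le n^2/d$, and Chebyshev's inequality proves the first claim.

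Since $2^{-t}$ is decreasing in $t$, the mean $\bar t$ is at most the mean of $t$ under the uniform distribution. Using $n\le d+1$ and $d\ge999$,

$$d-\bar t\ge d(1-1/d)^{d+1}\ge d/3.$$

A typical $D$ therefore has $d-t(D)\ge d/3-2(d+1)/\sqrt d\ge d/4+1$. □

For $X\subseteq[d]$, the **planted model for $X$** adds to each of the $J$ random codes one independent random word conditioned to contain $X$. Write $E_X$ for expectation in this model, and $E$ for expectation over the original codes and numbers $b_x$. The next lemma is the usual Poisson size-biasing identity. Passing to a planted model in this way is standard for random constraint problems; see [1].

**Lemma A.3:** Let $\psi$ be a nonnegative measurable function of the codes and the numbers $b_x$, unchanged by reordering the words within a code. Then

$$E\big[\,|\{a:T_a\supseteq X\}|\cdot\psi\,\big]=K^J2^{-|X|}\,E_X\psi .$$

**Proof:** The number of selections on the left is the product, over the codes, of the number of words containing $X$.

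Hold everything except one code fixed, and let $\nu$ be its length. Given $\nu=k$, symmetry shows that the expectation of $\psi$ times that code's count is $kp^{|X|}$ times the expectation of $\psi$ with $k-1$ random words and one word conditioned to contain $X$. Also $k\Pr\{\nu=k\}=K\Pr\{\nu=k-1\}$. So weighting by the count has the effect of planting one word and multiplying by $Kp^{|X|}$.

Apply this to each code in turn, and use $p^J=1/2$. □

**Lemma A.4:** Let $D$ be typical, and let $x,y\in[d]$ be distinct and absent from $D$. Let $X$ consist of $x$, $y$ and the entries of $D$. For every predictive detector,

$$E_X\,\ell_D(x,y)\ge2\cdot10^{-7}.$$

**Proof:** We find pairs of outcomes that give the detector identical input but require opposite orderings of $x$ and $y$.

*Step 1: An event of constant probability.* Call an unplanted word a **rival** if it contains $D$. The number of rivals in a code is Poisson with mean

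$$\mu=Kp^{t(D)}=2^{(\bar t-t(D))/J}\in[1/2,\,2].$$

Since $x$ is absent from $D$, each rival contains $x$ independently with probability $p$.

Call a code **split** if it has exactly two rivals and exactly one of them contains $x$. This has probability $\mu^2e^{-\mu}p(1-p)$. We have $\mu^2e^{-\mu}\ge1/7$, $p\ge1/2$ and $1-p\ge1/(2J)$, so the probability is at least $1/(28J)$. The codes are independent. Hence some code is split with probability at least $1-e^{-1/28}\ge1/30$. In that case let $j$ be the first split code.

Let $V'$ be the set of ways to pick, from each code other than $j$, a word containing $D$ and $x$. It is nonempty because of the planted words. (If $J=1$, it consists of the empty choice.) For $a'\in V'$, let $\sigma_{a'}$ be the sum of its $J-1$ signs, and put

$$\gamma=\frac1{|V'|}\sum_{a'\in V'}\cos(\tau\sigma_{a'}).$$

The index $j$ and the set $V'$ do not depend on the signs. Conditional on the lengths of the codes and the sets in them, the mean of $\gamma$ is

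$$(\cos\tau)^{J-1}\ge1-(J-1)\tau^2/2\ge1/2 .$$

Markov's inequality for $1-\gamma\ge0$ shows that $\gamma\ge1/4$ with conditional probability at least $1/3$.

Let $\mathcal E$ be the event that all of the following hold:

- some code is split;
- $\gamma\ge1/4$;
- the two rivals of code $j$ have opposite signs;
- $b_y\in[1/4,3/4]$.

Given the lengths and sets, the last three conditions involve disjoint collections of independent variables. Therefore

$$\Pr\{\mathcal E\}\ge\frac1{30}\cdot\frac13\cdot\frac12\cdot\frac12=\frac1{360}.$$

*Step 2: An exchange.* On $\mathcal E$, let $\xi$ be the sign of the rival in code $j$ that contains $x$. Consider the operation that moves $x$ from this rival to the other one. It is an involution that preserves the probability of the configuration of codes. It preserves $j$, $V'$, $\gamma$ and $\mathcal E$, and it reverses $\xi$.

Within $\mathcal E$, condition on the unordered pair of configurations related by this exchange, and on all $b_z$ with $z\ne x$. What remains random is a uniform sign $\xi$ and an independent uniform $b_x\in[0,1]$.

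For $z\ne x$, neither $U_D(z)$ nor $H_D(z)$ depends on $b_x$ or on which words contain $x$. In code $j$, exactly two words contain $D$ and $x$: the planted word, whose sign we call $\sigma_0$, and one rival. Hence

$$U_D(x)=2|V'|,\qquad H_D(x)=2|V'|\,\beta_xf_\xi,$$

where

$$f_\xi=\frac38+\frac1{16|V'|}\sum_{a'\in V'}\Big(\sin\big(\tau(\sigma_{a'}+\sigma_0)\big)+\sin\big(\tau(\sigma_{a'}+\xi)\big)\Big).$$

By Observation 4.2, the detector's input depends on $(\xi,b_x)$ only through the product $\beta_xf_\xi$.

*Step 3: Indistinguishable outcomes.* Since $0.8\tau\le\sin\tau\le\tau$ and $1/4\le\gamma\le1$,

$$f_{+1}-f_{-1}=\frac{\gamma\sin\tau}8\in[\tau/40,\ \tau/8].$$

Both $f_{+1}$ and $f_{-1}$ lie in $[1/4,1/2]$, so

$$\Delta=\frac{\ln(f_{+1}/f_{-1})}{2\tau}\in[1/40,\ 1/4].$$

Let $v\in[b_y-\Delta,\,b_y]$. Then both $v$ and $v+\Delta$ lie in $[0,1]$. The two outcomes

$$(\xi,b_x)=(+1,\,v)\qquad\text{and}\qquad(\xi,b_x)=(-1,\,v+\Delta)$$

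have the same value of $\beta_xf_\xi$, and hence the same value of $e_D(x,y)$.

In the first outcome, $\ell_D(x,y)=(b_y-v)\,e_D(y,x)$. In the second, $\ell_D(x,y)=(v+\Delta-b_y)\,e_D(x,y)$. Because $e_D(x,y)+e_D(y,x)=1$, these two losses sum to at least $\min\{b_y-v,\ v+\Delta-b_y\}$. The conditional expectation of $\ell_D(x,y)$ is therefore at least

$$\frac12\int_{b_y-\Delta}^{b_y}\min\{b_y-v,\ v+\Delta-b_y\}\,dv=\frac{\Delta^2}8\ge\frac1{12800}.$$

Multiplying by $\Pr\{\mathcal E\}\ge1/360$ proves the lemma. □

**Theorem 4.1:** Let $s\ge1000$, $1\le n\le s$ and $c=10^{-11}$. For every predictive detector $pd$ there is a finitely supported prior with $R(pd)-R^*\ge c\min\{1,s^{1/4}/\sqrt n\}$. The prior is consistent with anomaly detection, and a single ranking is optimal under all of its hypotheses.

**Proof:** The quantity $Z$ counts the pairs $(a,F)$ with $F\in[d]^{n+1}$ contained in $T_a$. Lemma A.3 with $\psi=1$ gives

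$$0<E\,Z=K^J\sum_{F\in[d]^{n+1}}2^{-t(F)}\le d\,K^JG.$$

In $\Lambda$, keep only the terms in which $D$ is typical and $x,y$ are absent from $D$. By Lemma A.2, each typical $D$ has at least $d^2/16$ such ordered pairs, and the sum of $2^{-t(D)}$ over typical $D$ is at least $3G/4$. Lemmas A.3 and A.4 now give

$$E\,\Lambda\ \ge\ \sum_{D\text{ typical}}\frac{d^2}{16}\,K^J\,2^{-t(D)-2}\cdot2\cdot10^{-7}\ \ge\ 2\cdot10^{-9}\,d^2K^JG\ \ge\ 2\cdot10^{-9}\,d\,E\,Z.$$

Since $\Lambda=0$ whenever $Z=0$, some outcome has both $Z>0$ and $\Lambda\ge2\cdot10^{-9}dZ$. Fix such an outcome. Its prior is finitely supported and has the two stated properties by Observation 4.1. Observation 4.3 gives

$$R(pd)-R^*\ge6\cdot10^{-11}\,\tau .$$

Finally, $J\le\max\{1,4n/\sqrt d\}$. Hence

$$\tau\ge\min\Big\{1,\frac{d^{1/4}}{2\sqrt n}\Big\}\ge\frac13\min\Big\{1,\frac{s^{1/4}}{\sqrt n}\Big\},$$

and the theorem follows. □

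## References

1. Achlioptas, D. and Coja-Oghlan, A., "Algorithmic barriers from phase transitions," *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 2008.

2. Agarwal, S., "Surrogate regret bounds for bipartite ranking via strongly proper losses," *Journal of Machine Learning Research*, vol. 15, 2014.

3. Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G., "On the statistical complexity of sample amplification," arXiv:2201.04315, 2022.

4. Axelrod, B., Garg, S., Sharan, V., and Valiant, G., "Sample amplification: Increasing dataset size even when learning is impossible," *Proc. 37th International Conference on Machine Learning*, 2020; arXiv:1904.12053.

5. Elder, S., "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492, 2016.

6. Feldman, V., Kale, S., Majid, M., and Talwar, K., "Data-dependent probability estimation via sample amplification," arXiv:2611.28399, 2026.

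7. Harris, B. and Park, C. J., "A note on the asymptotic normality of the distribution of the number of empty cells in occupancy problems," *Annals of the Institute of Statistical Mathematics*, vol. 23, 1971.

8. Helman, P. and Gore, R., "Prioritizing information for the discovery of phenomena," *Journal of Intelligent Information Systems*, vol. 11, 1998.

9. Helman, P. and Liepins, G., "Statistical foundations of audit trail analysis for the detection of computer misuse," *IEEE Trans. on Software Engineering*, vol. 19, no. 9, pp. 886-901, 1993.

10. Kotłowski, W., Dembczyński, K., and Hüllermeier, E., "Bipartite ranking through minimization of univariate loss," *Proc. 28th International Conference on Machine Learning*, 2011.

11. Montanari, A., "Estimating random variables from random sparse observations," *European Transactions on Telecommunications*, vol. 19, 2008.

12. Nazarov, F., "On the maximal perimeter of a convex set in $\mathbf R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, Springer, 2003.

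13. Raghavendra, P. and Tan, N., "Approximating CSPs with global cardinality constraints using SDP hierarchies," *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

14. Simpson, E. H., "The interpretation of interaction in contingency tables," *Journal of the Royal Statistical Society, Series B*, vol. 13, 1951.
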